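# The Price of Merging in Boosting Based on Divide and Merge

Claude

*Autonomous unpublished manuscript*

**Abstract** The boosting algorithms of Takimoto, Koya and Maruoka grow a weighted branching program. In each round they divide the leaves by one new weak hypothesis and then merge some of them. We ask how many rounds the merging must cost. Let the weak learner have edge $\theta$, and let any $k$ weak hypotheses cut the domain into at most $Ck^d$ cells, where $d\ge2$ is fixed and $\ln(1/\theta)\le C\le\theta^{-2}$. Without merging, constant training error is reached in $\tilde O(1/\theta)$ rounds with $\tilde O(C\theta^{-d})$ leaves. We prove that every deterministic booster of width $W=C\theta^{-d}/r$, where $r\ge1$ and $W\ge4$, needs $\tilde\Omega(r^{1/(d+4)}/\theta)$ rounds against some weak learner, whatever distributions, merges and weights it uses. Thus any polynomial saving in width causes a polynomial slowdown. A new merging scheme with refitted weights matches our lower bound, up to logarithmic factors, when $d=2$ and when $r\le C^{(d+2)/2}$. In particular, for $d=2$, polylogarithmic $C$ and $4\le W\le\theta^{-2}$, the optimal number of rounds is $\tilde\Theta(\theta^{-4/3}W^{-1/6})$.

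**Key words** boosting, branching program, decision tree, lower bound, dual shatter function

## 1. Introduction

A weak learner with edge $\theta$ can be boosted to constant error in $O(\theta^{-2})$ rounds, and this is optimal when the weak hypotheses are arbitrary [5], [10]. Simple weak hypotheses behave differently. Alon, Gonen, Hazan and Moran [1] showed that $\tilde O(1/\theta)$ rounds suffice for a class of bounded VC dimension, provided that the hypotheses may be combined by an arbitrary rule. They also showed that a weighted majority of halfspaces in $\mathbb R^d$ needs $\tilde\Omega(\theta^{-2d/(d+1)})$ rounds. The notion of expressive power behind this lower bound is studied further in [3].

Branching programs, brought into boosting by Mansour and McAllester [7], lie between these two kinds of rules. Takimoto, Koya and Maruoka [12] put weights on the nodes and proposed the family BP.InfoBoost; a related model appears in [8]. The family ranges from Aslam's InfoBoost [2], of width two, to DT.InfoBoost, which never merges. Their general error bound gives $O(\theta^{-2})$ rounds at every width. They sought a merging scheme that is narrow and yet almost as fast as the tree, and they gave one of width $O(\log(1/\theta))$ that retains a constant fraction of the information available in each round. However, that guarantee concerns a single round. It does not account for the effect of a merge on later rounds.

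In this paper, we bound what any merging scheme can achieve over the whole run. Suppose that any $k$ weak hypotheses form at most $Ck^d$ cells, where $d\ge2$ is fixed and $\ln(1/\theta)\le C\le\theta^{-2}$. We first observe that DT.InfoBoost already attains the rate $\tilde O(1/\theta)$, with $\tilde O(C\theta^{-d})$ leaves. We then consider deterministic boosters whose width is smaller than $C\theta^{-d}$ by a factor $r$. Up to logarithmic factors, the best worst-case slowdown lies between $r^{1/(d+4)}$ and $r^{1/(d+2)}$. It equals $r^{1/(d+2)}$ when $r\le C^{(d+2)/2}$, and it equals $\min\{r^{1/4},(Cr)^{1/6}\}$ when $d=2$. So the speed of the tree requires essentially the width of the tree.

The counting argument of [1] extends to other rules with few parameters. But a program of width $W$ and depth $T$ has about $WT$ parameters, so that argument gives nothing beyond $1/\theta$ once $W\ge1/\theta$. Our lower bound remains effective up to $W\approx C\theta^{-d}$. The weak learner we construct looks at the current leaves and divides only a few of them, which makes most nodes of the program useless. The difficulty is to keep its hypotheses in a simple class, although the booster decides what the leaves are.

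## 2. Preliminaries

Let $S=\{(x_1,y_1),\dots,(x_m,y_m)\}\subseteq X\times\{-1,1\}$ be a sample. A *cell* of some hypotheses $X\to\{-1,1\}$ is a maximal nonempty set on which all of them are constant. A class $\mathcal H$ is *$(C,d)$-simple* if any $k\ge1$ of its members have at most $Ck^d$ cells. Halfspaces in $\mathbb R^d$ are $(2,d)$-simple, and so is every class of dual VC dimension $d$.

Given a distribution $D$ on $\{1,\dots,m\}$, a *$\theta$-weak learner* returns some $h\in\mathcal H$ with $\sum_iD(i)y_ih(x_i)\ge\theta$. Any such answer is allowed, and the choice may depend on earlier calls.

A *booster of width $W$* knows $S,\theta,C,d$, but not $\mathcal H$. It starts with a constant map $\ell_0$. In round $t$ it chooses a distribution $D_t$ and receives $h_t$. It then fixes a map $\ell_t:X\to L_t$ with $|L_t|\le W$, where $\ell_t(x)$ is a function of $(\ell_{t-1}(x),h_t(x))$. We identify each *leaf* $l\in L_t$ with its preimage. After $T$ rounds the booster chooses real weights and outputs the sign of

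$$F(x)=\sum_{t=0}^T w[\ell_t(x)],$$

where $\mathrm{sign}(0)=-1$. All boosters are deterministic. BP.InfoBoost with any deterministic merging scheme is a special case. (On a finite sample, its infinite weights at pure leaves can be replaced by large finite ones.)

The *weight of example $i$* is $v(i)=e^{-y_iF(x_i)}/m$. The total weight bounds the training error. For a set $P$, let $v(P)$, $v^+(P)$ and $v^-(P)$ be the weights of all, of the positive, and of the negative examples in $P$. To *balance* $P$ is to add the best constant to $F$ on $P$. This changes both $v^+(P)$ and $v^-(P)$ to their geometric mean. BP.InfoBoost takes $D_t$ proportional to $v$ and balances every new leaf.

We allow limits of weight vectors, as in balancing a pure set. This is harmless, because if such a limit has total weight less than $\epsilon$, then so does some finite choice of node weights.

Throughout, $d\ge2$ is a fixed integer, $\theta$ is sufficiently small in terms of $d$, and $2\le C\le\theta^{-2}$. We write $\lambda=\ln(1/\theta)$. Constants depend only on $d$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\lambda$. We write the number of rounds as $\tau/\theta$, with a *slowdown* $1\le\tau\le1/\theta$, and put

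$$\delta=\theta\tau,\qquad a=\min\bigl\{\max\{1,\tau^2/C\},\,1/\delta\bigr\},\qquad b=\max\{1,\tau^2/C\}^{1/(d-1)},$$

$$W_-(\tau)=\frac{C\delta^{-d}}{\tau^2a},\qquad W_+(\tau)=\frac{C\delta^{-d}}{\tau^2b}.$$

Roughly speaking, we will show that slowdown $\tau$ requires width $W_-(\tau)$ and is attained with width $W_+(\tau)$.

## 3. Boosting without merging

In this section, we establish the rate against which merging is measured. The rate $\tilde O(1/\theta)$ itself is due to [1], who obtained it with a different algorithm.

**Theorem 1:** *Let $0<\epsilon\le1/2$. With a $\theta$-weak learner for a $(C,d)$-simple class, DT.InfoBoost reaches training error below $\epsilon$ in $O(\theta^{-1}\ln(1/\epsilon)\ln(1/(\theta\epsilon)))$ rounds.*

*Proof.* In the first $(\theta\epsilon)^{-2}$ rounds there are at most $N=C(\theta\epsilon)^{-2d}$ nonempty leaves. Let $\alpha=1/\log_2(4N/(\theta\epsilon))$ and $\Psi=\sum_lv(l)^{1+\alpha}$. Suppose that the total weight $Z$ is at least $\epsilon$. The leaves with $v(l)^\alpha<1/2$ have total weight at most $\theta Z/4$. Hence $Z/4\le\Psi\le Z\le1$.

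From the second round on, all leaves are balanced. The new hypothesis cuts each leaf into two sides, and since its edge is at least $\theta$, the lighter sides have total weight at least $\theta Z/2$. Dividing a leaf $l$ whose lighter side has weight $z$ lowers $\Psi$ by at least $z\,v(l)^\alpha(1-2^{-\alpha})$. Since $1-2^{-\alpha}\ge\alpha/2$, the total decrease is at least $\alpha\theta Z/16\ge\alpha\theta\Psi/16$. Balancing does not increase $\Psi$. So $Z<\epsilon$ after $O(\ln(1/\epsilon)/(\alpha\theta))$ rounds, which is fewer than $(\theta\epsilon)^{-2}$. □

For constant $\epsilon$, the tree thus has $\tilde O(C\theta^{-d})$ nonempty leaves. The next simple fact shows that no width gives an essentially better rate.

Let $h_A$ be the hypothesis that is $1$ exactly on $A$. Call $D$ *biased* if $|\sum_iD(i)y_i|\ge\theta$. A constant hypothesis is a valid answer to a biased distribution. For any other distribution, $h_A$ is a valid answer whenever

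$$\sum_{i:\,x_i\in A}D(i)y_i\ge\theta.\tag{1}$$

**Lemma 1:** *There are a sample and a $\theta$-weak learner for a $(2,1)$-simple class against which every booster has training error at least $1/4$ during the first $1/(7\theta)$ rounds.*

*Proof.* Take $n=\lfloor1/(3\theta)\rfloor$ examples of each label. Answer a biased distribution with a constant. Otherwise the heaviest positive example has probability at least $(1-\theta)/(2n)\ge\theta$, and we return its indicator. After at most $n/2$ rounds, at least $n/2$ positive examples still follow the same path as all the negative ones. □

## 4. A weak learner that divides few leaves

In this section, we prove the lower bound. Random hypotheses with a small bias toward the target are the classical tool [5], [10]. Ours are in addition sparse and are concentrated in a few of the current leaves.

We use a slack parameter $\Lambda$ with $\lambda\le\Lambda\le1/\theta$. Put $\mu=6\lambda/\ln\Lambda$, so that $\Lambda^{-\mu}=\theta^6$ and $6\le\mu\le\Lambda$. Fix a booster of width $W\ge1$. Until Theorem 2 we assume

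$$C\ge\mu,\qquad \tau\ge6\Lambda^2,\qquad W\le W_-(\tau).\tag{2}$$

Let

$$N=C\delta^{-d},\quad m=\lceil N\rceil,\quad n=\lceil\tau^2a\rceil,\quad p=a\delta,\quad q=\frac1{2\Lambda^2a},\quad\rho=\frac{6\Lambda^2}\tau,$$

$$M=\frac{N\delta}{\tau^2},\qquad s=4\Lambda M,\qquad T=\Bigl\lfloor\frac\tau{\theta\Lambda^4}\Bigr\rfloor.$$

Then $p,\rho\le1$, $pq\rho=3\theta$ and $MT\le m/\Lambda^4$. By the definition of $a$, either $a=1/\delta$ or $\tau^2\le Ca\le C/\delta$. In the first case $M=W_-(\tau)\ge1$, and in the second $M\ge\delta^{2-d}\ge1$.

The instances are $x_i=i$ for $1\le i\le m$, and the labels are independent and uniform. If $D_t$ is biased, the weak learner returns a constant and we put $A_t=\emptyset$. Otherwise it returns $h_{A_t}$, where $A_t$ is drawn as follows.

1. Cut every leaf of $L_{t-1}$, in the order of the indices, into *groups* of size $n$ and at most one smaller group.
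2. Choose each group independently with probability $p$.
3. Put each point $i$ of a chosen group into $A_t$ independently with probability $q(1+\rho y_i)$.
4. Condition on the event that (1) holds and at most $s$ groups are chosen.

We use one inequality for all tail estimates. If $0\le\xi\le\beta$, then convexity gives $\mathbb E\Lambda^{\xi/\beta}\le1+\Lambda\mathbb E\xi/\beta$. Since $\Lambda\ge e$, it follows that

$$\mathbb E\,\Lambda^{(\xi-\Lambda\mathbb E\xi)/\beta}\le1.\tag{3}$$

**Lemma 2:** *The event in Step 4 has probability at least $\theta/2$.*

*Proof.* The left side of (1) is at most $1$, and its mean is $pq\sum_iD_t(i)y_i+3\theta\ge2\theta$. So (1) holds with probability at least $\theta$. There are at most $m/n+W\le3N/(\tau^2a)$ groups, so the expected number chosen is at most $3M$. By (3) and Markov's inequality, this number exceeds $3\Lambda M+\mu\le s$ with probability at most $\theta^6$. □

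Thus Step 4 multiplies the expectation of a nonnegative variable by at most $2/\theta$. We next show that the hypotheses are simple, however the booster arranges its leaves.

**Lemma 3:** *With probability more than $1/2$, for every $k\ge1$, any $k$ of the hypotheses $h_1,\dots,h_T$ have at most $2^{d+4}Ck^d$ cells.*

*Proof.* Fix the labels and a set $J$ of $k$ rounds. If $k\delta\ge1$, there are at most $m\le2Ck^d$ cells. So assume $k\delta<1$. Let $U_j$ be the set of points that lie in at least $j$ of the sets $A_t$, $t\in J$. Define $U_j(t)$ in the same way from the rounds of $J$ before $t$. The points outside $U_{d+1}$ form at most $(k+1)^d$ cells, so it suffices to prove $|U_{d+1}|\le2^{d+3}Ck^d$.

Define numbers $u_0=m$ and

$$z_j=\Lambda kp\,u_j+\mu k\min\{n,u_j\},\qquad u_{j+1}=2\Lambda q\,z_j+\mu k.$$

Call $(t,i)$ a *$j$-trial* if $t\in J$, $i\in U_j(t)$, and $i$ lies in a group chosen in round $t$. The trial *succeeds* if $i\in A_t$. Every point of $U_{j+1}$ has a successful $j$-trial.

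First consider the rounds $t\in J$ with $|U_j(t)|\le u_j$. For each group $\Gamma$ in such a round, let $\xi=|\Gamma\cap U_j(t)|$ if $\Gamma$ is chosen, and $\xi=0$ otherwise. Given the past, and before Step 4, these variables are independent, are bounded by $\beta=\min\{n,u_j\}$, and have total mean at most $pu_j$. By (3) and Lemma 2, the product of the corresponding factors $\Lambda^{(\xi-\Lambda\mathbb E\xi)/\beta}$ over all these rounds has expectation at most $(2/\theta)^k$. Rounds outside $J$ contribute no factor. Hence these rounds contain at most $z_j$ $j$-trials, except with probability $(2/\theta)^k\Lambda^{-\mu k}=(2\theta^5)^k$.

Next order the $j$-trials by $t$ and then by $i$, and consider the first $\lfloor z_j\rfloor$ of them. Given the past and the chosen groups, and before Step 4, the trials of a round succeed independently, each with probability at most $2q$. The same argument with $\beta=1$ shows that at most $u_{j+1}$ of these trials succeed, except with probability $(2\theta^5)^k$.

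There are at most $T^k\le\theta^{-2k}$ sets $J$ of size $k$. The total failure probability over all $k$, all $J$ and $0\le j\le d$ is therefore at most $2(d+1)\sum_{k\ge1}(2\theta^3)^k<1/2$. Outside this event, induction on $j$ gives $|U_j|\le u_j$ for $j\le d+1$.

It remains to bound $u_{d+1}$. Since $\mu\le\min\{\Lambda,C\}$, we have

$$u_{j+1}\le k\delta\,u_j+\frac ka\min\{n,u_j\}+Ck.\tag{4}$$

If $a=1/\delta$, then $u_{j+1}\le2k\delta u_j+Ck$. Since $m(k\delta)^d\le2Ck^d$, this gives $u_{d+1}\le3\cdot2^{d+1}Ck^d$.

Otherwise $n\le2Ca^2$. Then $u_{j+1}\le k\delta u_j+3Cka$, and so $u_d\le2Ck^d+3dCka$. Apply (4) once more. Its first term is at most $2Ck^d+3dCk^2$, because $a\delta\le1$. Its second term obeys the same bound if $k\le a$, and is at most $2Cka\le2Ck^2$ if $k>a$. As $d\ge2$, we get $u_{d+1}\le(6d+5)Ck^d$. In both cases $u_{d+1}\le2^{d+3}Ck^d$. □

The booster knows the labels and may encode them in its merges. The next lemma uses the fact that it cannot merge more often than the weak learner divides.

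**Lemma 4:** *With probability more than $1/2$, every choice of node weights after $T$ rounds has training error at least $1/4$.*

*Proof.* Regard $L_t$ as a partition of $\{1,\dots,m\}$ into nonempty sets. A leaf is properly divided only if it contains a chosen group. So a run has at most $sT$ proper divisions, and hence at most $sT$ merges of two sets into one.

Record each merge by its round and by one point from each of the two sets. The *script* of a run consists of these records and the set of rounds with a biased distribution. There are at most $2^T(Tm^2+1)^{sT}$ scripts. A script and the sets $A_1,\dots,A_t$ determine $L_t$, and hence the next groups, without reference to the labels.

For a fixed script $\sigma$, let $Q_\sigma$ be the process that merges according to $\sigma$ and, in the rounds not marked as biased, performs Steps 1–3 with $\rho=0$. This process is independent of $y$. Let $R$ be the likelihood ratio of the same process with the true $\rho$ with respect to $Q_\sigma$. Let $\mathcal E$ be the event that at most $s$ groups are chosen in every round and some choice of weights has error below $1/4$.

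By Lemma 2, given $y$, an actual run with script $\sigma$ has probability at most $(2/\theta)^TR$ times its probability under $Q_\sigma$. The Cauchy–Schwarz inequality then gives

$$\Pr(\mathcal E)\le(2/\theta)^T\sum_\sigma\sqrt{\mathbb E_{y,Q_\sigma}[R^2\mathbf 1_{\mathcal E}]\;\Pr\nolimits_{y,Q_\sigma}(\mathcal E)}.\tag{5}$$

Each point of a chosen group contributes to $R$ a factor with second moment $1+q\rho^2/(1-q)\le1+2q\rho^2$. Bound $\mathbf 1_{\mathcal E}$ by the product over rounds of the indicators that at most $s$ groups are chosen. Taking expectations round by round, we obtain

$$\mathbb E_{y,Q_\sigma}[R^2\mathbf 1_{\mathcal E}]\le\exp(2q\rho^2nsT)\le\exp(288\Lambda^3MT)\le\exp(288m/\Lambda).$$

Now fix an outcome of $Q_\sigma$ with at most $s$ chosen groups in each round. Every possible $F$ lies in the span of the indicators of the leaves of all rounds. A proper division raises the dimension of this span by at most one, and a merge does not raise it. So the dimension is at most $1+sT$, and by Sauer's lemma $\mathrm{sign}(F)$ ranges over at most $(m+1)^{1+sT}$ labelings. By Hoeffding's inequality, each has error below $1/4$ with probability at most $e^{-m/8}$ over $y$. Hence

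$$\Pr\nolimits_{y,Q_\sigma}(\mathcal E)\le(m+1)^{1+sT}e^{-m/8}.$$

Finally, we have $T\le m/\Lambda^4$, $sT\le4m/\Lambda^3$, $m\ge\tau/\theta\ge\Lambda^2$ and $\ln m=O(\lambda)=O(\Lambda)$. So (5) is at most $\exp(-m/16+O(m/\Lambda))<1/2$. □

These lemmas give the lower bound.

**Theorem 2:** *Let $c=2^{2d+10}$. Suppose that $\lambda\le\Lambda\le1/\theta$, $C\ge c\lambda/\ln\Lambda$, $1\le\tau\le1/\theta$ and $1\le W\le W_-(\tau)/c$. For every deterministic booster of width $W$, there are a sample, a $(C,d)$-simple class and a $\theta$-weak learner for that class such that, after $\lfloor\tau/(\theta\Lambda^4)\rfloor$ rounds, every choice of node weights has training error at least $1/4$.*

*Proof.* If $\tau<6\Lambda^2$, use Lemma 1. Otherwise put $C'=C/2^{d+5}$. Replacing $C$ by $C'$ lowers $W_-(\tau)$ by a factor of at most $c$, so (2) holds for $C'$. Fix labels and a run for which the conclusions of Lemmas 3 and 4 both hold with $C'$.

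Let $\mathcal H$ consist of $h_1,\dots,h_T$ and the target $i\mapsto y_i$. The target at most doubles the number of cells, so $\mathcal H$ is $(C,d)$-simple. The weak learner answers as in the fixed run as long as the queries follow that run, and returns the target on all other queries. □

## 5. A merging scheme

In this section, we construct a booster of width $W\ge\max\{4,W_+(\tau)\}$. We may assume $W\le4\theta^{-d-2}$, so that $\ln W=O(\lambda)$.

The booster maintains a partition of $X$ into *parts*. The leaf $\ell_t(x)$ is the pair consisting of $h_t(x)$ and the part containing $x$ when $h_t$ is requested. The next parts are always unions of these leaves. Any function of this pair can be added to $F$ through the weights of layer $t$. As in [12], nodes with different values of $h_t$ are kept apart in layer $t$.

A part is either *open* or a *bucket*. To *close* an open part is to add it to the current bucket. A new bucket is started as soon as the current one has weight more than $4/W$. The booster repeats the phase in Fig. 1, in which each call to the weak learner uses the indicated weights after normalization.

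```
Rescale v to total weight 1;
Let X be the only part, and let it be open;  K = ∅;
Stage 1: repeat
    Balance every open part;
    Close every open part of weight at most 4/W;
    if the open parts have total weight < 1/2 then go to Stage 2;
    h = WL(S, v restricted to the open parts);
    For each open part P, let P' be its lighter side under h;
    if Σ v(P') ≥ δ
        then add h to K and replace each open part by its two sides
        else balance every P';
Stage 2: while the buckets have total weight ≥ 1/4 do
    h = WL(S, v restricted to the buckets);
    In each bucket separately, refit a linear combination of all
        hypotheses of this stage so as to minimize its weight.
```
Fig. 1 One phase of the booster.

Every bucket has weight at most $8/W$. At each call in Stage 1, and when that stage ends, all parts but one have weight more than $4/W$. Stage 2 does not change the parts. So there are at most $W/4+1$ parts and at most $W$ leaves. A phase multiplies the total weight by less than $3/4$, and we only have to bound its length.

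**Lemma 5:** *Stage 1 takes $O(\lambda\tau/\theta)$ rounds. At its end, $|K|=O(\lambda/\delta)$ and every bucket is a union of cells of $K$.*

*Proof.* Parts are divided only by members of $K$, which proves the last claim.

Let $\phi(z)=z\log_2(Wz/2)$ for $z>4/W$, and $\phi(z)=0$ otherwise. This function is nondecreasing. For $z>4/W$ and $0\le z'\le z/2$ it satisfies $\phi(z')+\phi(z-z')\le\phi(z)-z'$. Hence the sum of $\phi(v(P))$ over the open parts never increases, and it drops by at least $\delta$ whenever $K$ grows. So $|K|\le\delta^{-1}\log_2W$.

In any other round, since the open parts are balanced and have total weight at least $1/2$, the edge gives $\sum_P|v^+(P')-v^-(P')|\ge\theta/4$. Balancing the sets $P'$ lowers the total weight by

$$\sum_P\Bigl(\sqrt{v^+(P')}-\sqrt{v^-(P')}\Bigr)^2\ge\sum_{P:\,v(P')>0}\frac{(v^+(P')-v^-(P'))^2}{2v(P')}\ge\frac{\theta^2}{32\delta},$$

where the last step is the Cauchy–Schwarz inequality. So there are at most $32\tau/\theta$ such rounds. Since $1/\delta\le\tau/\theta$, the lemma follows. □

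For Stage 2 we need a version of Dudley's packing argument [4].

**Lemma 6:** *Let $K$ and $J$ be lists of at most $\theta^{-3}$ members of $\mathcal H$, with $J$ nonempty, and let $z\ge1$. For a constant $c_1\ge1$, there are at most $C(|K|+c_1\lambda z)^d$ sample points, called centers, such that every sample point agrees with some center on all of $K$ and on all but at most $|J|/z$ members of $J$.*

*Proof.* Take a maximal set of sample points in which any two that agree on $K$ differ on more than $|J|/z$ members of $J$. Its size $n$ is at most $C(|K|+|J|)^d$, so $\ln(n+1)=O(\lambda)$. Draw $\lceil2z\ln(n+1)\rceil$ members of $J$ independently at random. A given pair that agrees on $K$ remains unseparated with probability at most $(n+1)^{-2}$. So some draw, together with $K$, puts the $n$ points into distinct cells. □

Number the rounds of Stage 2 from $1$, and suppose that it lasts at least $T$ rounds, where $T\le\theta^{-3}$. Fix a bucket $B$ of positive weight. Let $v_1$ be the weight vector on $B$ at the start of the stage, and let $\nu=v_1(B)$. Let $\mathcal V_t$ be the closure of

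$$\bigl\{(v_1(i)e^{-y_if(x_i)})_{i\in B}\ :\ f\in\mathrm{span}(h_1,\dots,h_{t-1})\bigr\}.$$

The vector $v_t$ used in round $t$ is a member of $\mathcal V_t$ of least total weight. This is the totally corrective update of [6], performed inside $B$. The contribution of $B$ to the edge is

$$e_t=\sum_{i\in B}v_t(i)y_ih_t(x_i).$$

The next lemma says that these contributions cannot all be large if the hypotheses are close to having low rank on $B$. The idea of applying a volume argument to a fully corrective method is taken from Siegel and Xu [11], who work in a fixed Hilbert space. Our weights change from round to round, and we control them by the dyadic argument of Rademacher and Menshov.

**Lemma 7:** *Let $J\subseteq\{1,\dots,T\}$ have size $j\ge1$, and let $E\ge1$. Suppose that all vectors $g_i=(h_t(x_i))_{t\in J}$, $i\in B$, are within Euclidean distance $2\sqrt E$ of a subspace of dimension $\kappa\le j/(21\lambda)$. Then*

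$$j\min_{t\in J}|e_t|=O(\lambda\nu\sqrt E).$$

*Proof.* For $s<t$, the set $\mathcal V_t$ is invariant under multiplication by $e^{-\alpha y_ih_s(x_i)}$ for every real $\alpha$. So minimality gives

$$\sum_{i\in B}v_t(i)y_ih_s(x_i)=0\qquad(s<t).\tag{6}$$

Moreover $\sqrt{v_sv_t}\in\mathcal V_t$, so this vector has total weight at least $v_t(B)$. Hence

$$\|\sqrt{v_s}-\sqrt{v_t}\|_2^2\le v_s(B)-v_t(B)\qquad(s<t).\tag{7}$$

For $t\le T+1$, the difference $\sqrt{v_t}-\sqrt{v_1}$ is a sum of increments over dyadic intervals, with at most one interval of each length. By (7), the squared norms of the increments of any one length sum to at most $\nu$. So the pointwise maximum satisfies $\|\max_t\sqrt{v_t}\|_2\le(2+\log_2T)\sqrt\nu$.

Put $\Delta_i=(v_t(i)-v_{t+1}(i))_{t\in J}$. Factoring each entry as a difference of squares, and using Cauchy–Schwarz and (7), we obtain

$$\sum_{i\in B}\|\Delta_i\|_2\le2\bigl\|\max_t\sqrt{v_t}\bigr\|_2\Bigl(\sum_{t=1}^T\|\sqrt{v_t}-\sqrt{v_{t+1}}\|_2^2\Bigr)^{1/2}=O(\lambda\nu).\tag{8}$$

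Consider the $j\times j$ matrix $G=\sum_{i\in B}y_i\Delta_ig_i^{\mathsf T}$. By (6) it is triangular with diagonal $(e_t)_{t\in J}$. Its entries are at most $2\nu$ in absolute value. Projecting each $g_i$ onto the given subspace, we can write $G=G_0+G_1$, where $G_0$ has rank at most $\kappa$. By (8), the trace norm of $G_1$ satisfies $\|G_1\|_*=O(\lambda\nu\sqrt E)$.

Let $\beta=\min_{t\in J}|e_t|$. We may assume $\beta>\nu/j$, since otherwise the claim holds. Change the signs of rows so that the diagonal of $G$ is positive. The singular values satisfy $\sigma_1(G)\le2\nu j$ and $\sigma_{\kappa+k}(G)\le\sigma_k(G_1)$. Therefore

$$2^j\le\det(I+G/\beta)\le\prod_k\bigl(1+\sigma_k(G)/\beta\bigr)\le(1+2j^2)^\kappa\exp(\|G_1\|_*/\beta).$$

Since $\kappa\ln(1+2j^2)\le7\lambda\kappa\le j/3$, taking logarithms gives $j\beta\le3\|G_1\|_*$. □

We now add up the contributions of the buckets.

**Theorem 3:** *Let $1\le\tau\le1/\theta$, $W\ge\max\{4,W_+(\tau)\}$ and $0<\epsilon\le1/2$. With any $\theta$-weak learner for a $(C,d)$-simple class, the booster of Fig. 1 has width at most $W$ and reaches training error below $\epsilon$ in $O(\lambda^{d+3}(\tau/\theta)\ln(1/\epsilon))$ rounds.*

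*Proof.* Apply Lemma 6 to the set $K$ from Stage 1, the list $h_1,\dots,h_T$ from Stage 2, and $z=1/\delta$. By Lemma 5, every point lies in the same bucket as its center. If $n_B$ is the number of centers in $B$, then

$$\sum_Bn_B=O(\lambda^dC\delta^{-d})=O(\lambda^dW\tau^2b).\tag{9}$$

Let $\psi(x)=\min\{x,\,C^{1/d}x^{1-1/d}\}$. This function is increasing and concave, with $\psi(0)=0$ and $\psi(\tau^2b)\le\tau^2$.

Fix $B$, and let $J$ consist of the $j$ rounds with the largest values of $|e_t|$. We choose the subspace for Lemma 7 as follows.

- If $j\ge21\lambda n_B$, take the span of the vectors of the centers in $B$. This gives $E=\max\{1,\delta T\}$.
- Otherwise put $z=(j/(21\lambda C))^{1/d}/(c_1\lambda)$. If $z\ge1$, Lemma 6 with $K$ empty provides at most $j/(21\lambda)$ centers, whose span gives $E=j/z$. If $z<1$, the zero subspace gives $E=j$. In either case $E=\min\{j,j/z\}=O(\lambda^2\psi(j))=O(\lambda^3\psi(n_B))$.

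Lemma 7 bounds the $j$th largest $|e_t|$ by $O(\lambda\nu_B\sqrt E/j)$, where $\nu_B$ is the initial weight of $B$. Summing over $j$, we get

$$\sum_{t=1}^T|e_t|=O\Bigl(\lambda^2\nu_B\sqrt{\delta T}+\lambda^{7/2}\nu_B\sqrt{\psi(n_B)}\Bigr).$$

Since $\sum_B\nu_B\le1$ and $\nu_B\le8/W$, Jensen's inequality and (9) give

$$\sum_B\nu_B\sqrt{\psi(n_B)}\le\sqrt{\psi\Bigl(\sum_B\nu_Bn_B\Bigr)}=O(\lambda^{d/2}\tau).$$

In each round the contributions of the buckets sum to at least $\theta/4$. Hence

$$\theta T=O\bigl(\lambda^2\sqrt{\delta T}+\lambda^{(d+7)/2}\tau\bigr),$$

which implies $T=O(\lambda^{d+3}\tau/\theta)$. This is less than $\lfloor\theta^{-3}\rfloor$, so it bounds the whole length of Stage 2. By Lemma 5 the same bound holds for a phase, and $O(\ln(1/\epsilon))$ phases suffice. □

## 6. The tradeoff between width and rounds

Let $T^*(W)$ be the least number of rounds in which some deterministic booster of width $W$ guarantees training error below $1/4$, for all samples, all $(C,d)$-simple classes and all $\theta$-weak learners.

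**Theorem 4:** *Let $\lambda\le C\le\theta^{-2}$, $4\le W\le C\theta^{-d}$ and $r=C\theta^{-d}/W$. Then $\tilde\Omega(\tau_-/\theta)\le T^*(W)\le\tilde O(\tau_+/\theta)$, where*

$$\tau_-=\min\bigl\{r^{\frac1{d+2}},(Cr)^{\frac1{d+4}}\bigr\},\qquad\tau_+=\min\bigl\{r^{\frac1{d+2}},(Cr^{d-1})^{\frac1{d(d+1)}}\bigr\}.$$

*If $d=2$ or $r\le C^{(d+2)/2}$, then $\tau_-=\tau_+$.*

*Proof.* Both numbers lie in $[1,1/\theta]$. We have $W_+(\tau_+)=W$, so Theorem 3 gives the upper bound.

The number $\tau_-$ solves $\tau^{d+2}\max\{1,\tau^2/C\}=r$. If $\tau_-\ge c$, then $W_-(\tau_-/c)\ge cW$, and Theorem 2 applies with $\Lambda=\lambda$. If $\tau_-<c$, use Lemma 1. The last claim follows by comparing the two formulas. □

In particular, a booster can guarantee $\tilde O(1/\theta)$ rounds only if its width is $\tilde\Omega(C\theta^{-d})$. For $d=2$ and polylogarithmic $C\ge\lambda$, we obtain

$$T^*(W)=\tilde\Theta\bigl(\theta^{-4/3}W^{-1/6}\bigr)\qquad(4\le W\le\theta^{-2}).$$

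The lower bound also holds for constant $C$, with a small loss in the exponent. Fix $0<\eta<1$ and take $\Lambda=\theta^{-\eta}$ in Theorem 2. For every constant $C\ge c/\eta$ and all sufficiently small $\theta$, the same proof gives $T^*(W)=\Omega(\theta^{4\eta}\tau_-/\theta)$. The hard classes then have VC dimension bounded independently of $\theta$.

Finally, the scheme of [12], with a fixed tradeoff parameter, has width $O(\lambda)$ under a $\theta$-weak learner. Since $a\le1/\delta$, we have $W_-(\tau)\ge C\theta^{1-d}\tau^{-d-1}$. For $C\ge\lambda$, Theorem 2 therefore shows that this scheme needs $\tilde\Omega(C^{1/(d+1)}\theta^{-2d/(d+1)})$ rounds in the worst case. This is the exponent found in [1] for weighted majorities, which also governs approximations of geometric set systems [9]. Thus the constant loss per round in [12] is compatible with a polynomial loss over the whole run.

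## 7. Remarks and future works

(1) For $d\ge3$ and small $C$, our bounds do not meet at intermediate widths. The exponent of $r$ in Theorem 4 is $1/(d+4)$ in the lower bound and $1/(d+2+\frac2{d-1})$ in the upper bound. We have not determined the true value.

(2) The lower bound uses the protocol of [12], in which every layer reads a new answer of the weak learner and the merges are fixed before the next call. It does not cover programs that reread old hypotheses, or merges made with private random bits.

(3) The hard classes are constructed for the purpose, and the weak learner is adversarial. A particular class such as halfspaces, or a weak learner that maximizes the information given the current leaves, may admit a better tradeoff.

(4) The booster of Section 5 refits weights within a phase. We do not know the optimal tradeoff when the weights must be the stage-wise weights of BP.InfoBoost, although Theorem 2 applies to that case.
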